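# A Short Proof of the Verification Bounds for Correlated Equilibria in Concurrent Reachability Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rajasekaran, Raskin, and Vardi studied the problem of checking a memoryless controller advice in a probabilistic concurrent game with reachability goals. For inputs given as explicit tables, they proved that verifying a correlated equilibrium is P-complete, while verifying a subgame-perfect correlated equilibrium takes only log-squared space. We give a short, elementary proof of this theorem. The main simplification is in the space bound. The Cayley–Hamilton theorem yields an exact formula for a player's payoffs that is valid in every finite Markov chain, and subgame perfection is a list of linear inequalities in those payoffs. This removes the need for probability-0 and probability-1 analysis, spectral estimates, matrix inversion, policy iteration, and precision bounds. We also recover the known bounds for inputs given as Bayesian networks.

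## 1 Introduction

When the components of a system pursue their own goals, a designer needs to know that none of them benefits from abandoning the intended protocol. Equilibrium analysis, or rational verification [1], turns this requirement into decision problems about games. If the protocol is run by a controller that draws a joint action at random and tells each player only their own part, the appropriate notion is Aumann's *correlated equilibrium* [3], which has also been studied in probabilistic model checking [11]. Its *subgame-perfect* version requires the advice to be worth following after every history, including those that the advice would never produce.

One might expect the stronger notion to be harder to check. Rajasekaran and Vardi [16] found evidence of the opposite for Nash and subgame-perfect equilibria over a finite horizon. Rajasekaran, Raskin, and Vardi [15] then proved the following for an infinite horizon.

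**Main Theorem** ([15, Theorems 19 and 21]). *Let a probabilistic concurrent reachability game and a memoryless controller advice be given by explicit tables of rational probabilities. Deciding whether the advice is a subgame-perfect correlated equilibrium is in LOG²SPACE. Deciding whether it is a correlated equilibrium is P-complete.*

The first problem is therefore strictly easier unless P ⊆ LOG²SPACE.

Most of the work in [15] goes into the space bound. Optimal memoryless policies and policy iteration are used to reduce the problem to comparing two Markov chains for each candidate deviation. In each chain, the states that reach the goal with probability 0 or 1 are identified using NLOGSPACE = co-NLOGSPACE, and are deleted or merged. A spectral theorem on weakly chained substochastic matrices shows that the remaining system is invertible, and Csanky's algorithm [8] inverts it. Finally, a size bound for matrix inverses limits the number of digits that must be compared.

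In this paper, we prove the Main Theorem (Theorems 8 and 9) with two short arguments in place of these steps. The first expresses a player's payoff vector $v$ as an explicit polynomial in the transition matrix, applied to the indicator of the goal (Lemma 4). It needs no invertibility, so the chain does not have to be prepared for it. The second is an induction on the horizon, which shows that no deviation is profitable in any subgame exactly when $v$ satisfies the Bellman inequalities (Theorem 7). Thus we evaluate one chain per player, exactly, by sums and products of matrices.

The ingredients are classical, and our contribution is the shorter route that they provide. The formula in Lemma 4 follows from the expression for the long-run matrix of a Markov chain given by Chebotarev and Agaev [7, Proposition 6 and Section 8], who derive it through spanning forests. We prove it directly, using the idea behind the polynomial extrapolation of Cabay and Jackson [6]. Its coefficients come from Le Verrier's trace identity, which also underlies [8]. Borodin, Cook, and Pippenger [5] used determinants to analyze Markov chains in log-squared space. Lemma 6 is the least-solution principle of positive dynamic programming [4, 14]. We prove everything we need from these sources. For P-completeness we use the usual linear program and a trimmed version of the reduction in [15], which adapts that of Papadimitriou and Tsitsiklis [13]. We claim no new idea for that part, or for the Bayesian network bounds (Theorem 10).

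## 2 Preliminaries

We use the model of [15].

**Definition 1 (Game and advice).** A *game* $G$ has a finite set $Q$ of states, an initial state $q_{\sf init}$, and a finite set of players. Player $i$ has a goal $R_i\subseteq Q$ and, at each state $q$, a finite nonempty set $\mathcal A(q,i)$ of legal actions. Each legal joint action $d$ at $q$ determines a distribution $\delta(q,d)$ on next states. A player's payoff is the probability that the play visits their goal. A *controller advice* $D$ assigns to each state $q$ a distribution $D(q)$ on legal joint actions.

In each round, the controller draws $d$ from $D(q)$ and shows $d_i$ to Player $i$. A *strategy* for Player $i$ picks a distribution on legal actions, and may depend on all states and recommendations that the player has seen. It is a *profitable deviation* if, when the other players follow $D$, it pays strictly more than following $D$.

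A *history* is a finite path from $q_{\sf init}$ that uses legal joint actions and transitions of positive probability. It need not agree with $D$. Its *subgame* starts at its last state, and gives payoff 1 to any player whose goal the history has visited.

**Definition 2 (Equilibria).** The advice $D$ is a *correlated equilibrium* if no player has a profitable deviation in $G$. It is a *subgame-perfect correlated equilibrium* if no player has one in any subgame.

The two *verification problems* ask whether a given pair $(G,D)$ has these properties. Until Section 7, the nonzero entries of $\delta$ and $D$ are listed in tables. Probabilities are fractions written in binary, which covers the finite numerals of [15]. We never reduce fractions. We write $N$ for the input length, and LOG²SPACE for deterministic space $O(\log^2N)$.

Call a function *easy* if its output has polynomial length, it is computable in polynomial time, and it is also computable in space $O(\log^2N)$. Space-bounded machines are composed in the standard way: an intermediate bit is recomputed whenever it is read, so the space bounds add [12]. Easy functions are therefore closed under a constant number of compositions, and under evaluation on polynomially many independent inputs. We also recall that multiplying two integers, and adding a list of integers, take logarithmic space.

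**Lemma 3.** *The sum and the product of a list of equally sized square matrices over $\mathbb Q[z]$, with polynomials given as coefficient lists, are easy.*

*Proof.* First let the coefficients be integers. Two matrices can be added or multiplied in logarithmic space, since each output coefficient is a sum of products of two integers. Combine the list along a balanced binary tree. Degrees at most add, and the sum of the absolute values of all coefficients of a matrix is subadditive and submultiplicative. Hence every intermediate result has length $N^{O(1)}$. Storing these results gives polynomial time. Recomputing them uses $O(\log N)$ space on each of $O(\log N)$ levels.

For rational matrices $X_1,\dots,X_k$, let $K$ be the product of all denominators. The integer case computes $K$, $K^k$, and the integer matrices $KX_j$, whose coefficients are products of one numerator with the other denominators. Output $\sum_j KX_j$ with denominator $K$, or $\prod_j KX_j$ with denominator $K^k$. ∎

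## 3 Constructions

Players can be checked one at a time. Fix Player $i$ and write $R=R_i$.

Let $E(q,s)=1$ if $q\notin R$ and $\delta(q,d)(s)>0$ for some legal $d$, and let $E(q,s)=0$ otherwise. Let $Y$ be the set of states reachable from $q_{\sf init}$ in the graph $E$, and put $n=|Y|$. The states of $Y\setminus R$ are exactly the last states of histories that avoid $R$, and all their successors lie in $Y$. From now on, vectors are indexed by $Y$ and compared coordinatewise. Let $r$ be the indicator vector of $Y\cap R$.

For $q\in Y\setminus R$, $a,b\in\mathcal A(q,i)$, and $s\in Y$, put

$$p(q,a,b,s)=\sum_{d:\ d_i=a}D(q)(d)\cdot\delta(q,d[i\mapsto b])(s),$$

where $d[i\mapsto b]$ is $d$ with its $i$-th component replaced by $b$. This is the joint probability that $a$ is recommended and the next state is $s$, if the player answers $a$ by playing $b$. Define

$$(Px)(q)=\sum_a\sum_s p(q,a,a,s)\,x(s),\qquad (Bx)(q)=\sum_a\max_b\sum_s p(q,a,b,s)\,x(s)$$

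for $q\in Y\setminus R$, and $(Px)(q)=(Bx)(q)=x(q)$ for $q\in Y\cap R$.

Thus $P$ is the transition matrix when everyone follows $D$ and goal states are made absorbing. The map $B$ lets Player $i$ choose the best answer to each recommendation. It is monotone and continuous.

The set $Y$ is the support of row $q_{\sf init}$ of $(I+E)^{|Q|}$, and each value of $p$ is a sum over rows of the input tables. By Lemma 3, computing $Y$, $p$, and $P$ is easy.

## 4 Computing Payoffs Under $D$

Let $v(q)$ be the payoff of Player $i$ when the game starts at $q$ and everyone follows $D$. The probability of visiting $R$ within $t$ steps is $(P^tr)(q)$. Hence

$$P^tr\to v\qquad\text{and}\qquad Pv=v. \tag{1}$$

These two facts are all we need to know about the chain.

**Lemma 4.** *Let $M=P-I$, and write $\det(I-zM)=c_0+c_1z+\dots+c_mz^m$ with $c_m\ne0$. Then*

$$v=\frac1{c_m}\sum_{j=0}^m c_j\,M^{m-j}r. \tag{2}$$

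*Proof.* Put $w=\sum_j c_jM^{m-j}r$. The characteristic polynomial of $M$ is $\sum_j c_j\lambda^{n-j}$, so the Cayley–Hamilton theorem gives $M^{n-m}w=0$. For every integer $t\ge 0$ we therefore have

$$P^tw=(I+M)^tw=\sum_{0\le k<n-m}\binom tk M^kw,$$

and each coordinate of this vector is a polynomial in $t$. By (1), $Mv=0$ and

$$P^tw=\sum_j c_jM^{m-j}P^tr\ \longrightarrow\ \sum_j c_jM^{m-j}v=c_mv.$$

A polynomial with a finite limit is constant. Taking $t=0$ gives $w=c_mv$. ∎

For example, take three states, where $q$ moves to the goal with probability $\gamma$, moves to a losing sink with probability $\eta$, and otherwise stays in place. The determinant is $1+(\gamma+\eta)z$. If $\gamma+\eta>0$, then (2) gives $v(q)=\gamma/(\gamma+\eta)$. If $\gamma=\eta=0$, the degree drops to $m=0$ and the same formula gives $v(q)=0$.

**Lemma 5.** *Computing $v$ exactly from $P$ and $r$ is easy.*

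*Proof.* As formal power series, $1-\lambda z=\exp(-\sum_{t\ge1}\lambda^tz^t/t)$. Multiplying over the eigenvalues $\lambda$ of $M$, with multiplicity, gives

$$\det(I-zM)\equiv\sum_{j=0}^n\frac{T(z)^j}{j!}\pmod{z^{n+1}},\qquad\text{where } T(z)=-\sum_{t=1}^n\frac{\operatorname{tr}(M^t)}{t}\,z^t. \tag{3}$$

The determinant has degree at most $n$, so (3) determines it. Compute $T$, evaluate (3), read off $m$ and $c_0,\dots,c_m$, and evaluate (2). This takes a constant number of rounds of the sums and products in Lemma 3, together with the reciprocal of the fraction $c_m$. ∎

## 5 Existence of a Deviation

Let $u(q)$ be the supremum of the payoffs that Player $i$ can obtain from $q$ when the others follow $D$. Following $D$ is itself a strategy, so $r\le v\le u$.

**Lemma 6.** *The vector $u$ is the least vector $x$ with $x\ge r$ and $Bx\le x$.*

*Proof.* We show by induction that $(B^tr)(q)$ is the largest probability with which a strategy visits $R$ within $t$ steps from $q$. This is clear for $t=0$ and for $q\in R$. Suppose that it holds for $t$, and consider a strategy from $q\notin R$ that answers a first recommendation $a$ by $b$ with probability $\sigma(b\mid a)$. Whatever it does afterwards, it visits $R$ within $t+1$ steps with probability at most

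$$\sum_a\sum_b\sigma(b\mid a)\sum_s p(q,a,b,s)\,(B^tr)(s)\ \le\ (B^{t+1}r)(q).$$

Choosing a maximizing $b$ for each $a$, and then continuing optimally for $t$ steps, attains this bound.

The vectors $B^tr$ are thus nondecreasing in $t$. Exchanging the supremum over strategies with the supremum over $t$ gives $u=\lim_t B^tr$, and continuity gives $Bu=u$. If $x\ge r$ and $Bx\le x$, then monotonicity gives $B^tr\le B^tx\le x$ for all $t$. Hence $u\le x$. ∎

This one lemma characterizes both equilibrium concepts.

**Theorem 7.**

1. *Player $i$ has no profitable deviation in any subgame if and only if $Bv\le v$.*
2. *Player $i$ has no profitable deviation in $G$ if and only if some $x\ge r$ satisfies $Bx\le x$ and $x(q_{\sf init})\le v(q_{\sf init})$.*

*Proof.* For part 1, nothing can be gained after a history that visits $R$. The other histories end at the states of $Y\setminus R$, and $u=v=1$ on $Y\cap R$. So the absence of profitable deviations means that $u=v$. If $u=v$, then $Bv\le v$ by Lemma 6. If $Bv\le v$, then Lemma 6 gives $u\le v$, and hence $u=v$.

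For part 2, the absence of a profitable deviation means that $u(q_{\sf init})\le v(q_{\sf init})$. If this holds, take $x=u$. Conversely, any $x$ as in the statement satisfies $u\le x$ by Lemma 6. ∎

## 6 Computational Complexity

### 6.1 Subgame-Perfect Correlated Equilibria

For $q\in Y\setminus R$ and $a,b\in\mathcal A(q,i)$, define

$$g(q,a,b)=\sum_s\bigl(p(q,a,b,s)-p(q,a,a,s)\bigr)\,v(s).$$

Since $v=Pv$, we have $(Bv-v)(q)=\sum_a\max_b g(q,a,b)$. Each maximum is nonnegative because $g(q,a,a)=0$. Thus $Bv\le v$ holds exactly when every $g(q,a,b)$ is at most 0.

There are polynomially many of these fractions. Computing them is easy by Section 3 and Lemmas 3 and 5. The algorithm inspects their signs for each player and accepts if none is positive. It is correct by part 1 of Theorem 7, which proves the first half of the Main Theorem.

**Theorem 8.** *For explicit tables, the subgame-perfect correlated equilibrium verification problem is in LOG²SPACE. It is also in P.*

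### 6.2 Correlated Equilibria

Compute $Y$, $p$, and $v$ in polynomial time as above. The condition in part 2 of Theorem 7 is equivalent to the feasibility of the linear system

$$x\ge r,\qquad x(q_{\sf init})\le v(q_{\sf init}),\qquad x(q)\ge\sum_a y(q,a),\qquad y(q,a)\ge\sum_s p(q,a,b,s)\,x(s)$$

in the unknowns $x$ and $y$, where $q\in Y\setminus R$ and $a,b\in\mathcal A(q,i)$. Feasibility of a system of rational linear inequalities is decidable in polynomial time [10]. Solving one system per player puts the problem in P. Appendix A gives the matching reduction and completes the proof of the Main Theorem.

**Theorem 9.** *For explicit tables, the correlated equilibrium verification problem is P-complete under logarithmic-space reductions. It is P-hard already with one player.*

## 7 Succinct Representations via Bayesian Networks

In the succinct model of [15], each $D(q)$ is a Bayesian network with an action variable for each player. Each $\delta(q,\cdot)$ is a network that takes $d$ as input and has, for each state $s$, an output that equals 1 with probability $\delta(q,d)(s)$. Auxiliary variables are allowed, and all conditional probability tables are explicit and rational.

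The polynomial-time algorithms of Section 6 access $D$ and $\delta$ only through $E$ and $p$. Deciding whether $E(q,s)=1$ is in NP: check that $q\notin R$, and guess a legal $d$ and an assignment of positive probability in which output $s$ is 1.

To obtain $p(q,a,b,s)$, feed the action variables of the first network into the second, except that input $i$ is fixed to $b$. Then $p(q,a,b,s)$ is the probability that Player $i$'s action variable is $a$ and output $s$ is 1. Scale each table by the product of its denominators. Up to a known factor, this probability becomes a sum over all assignments of nonnegative integers computable in polynomial time, which is a #P function. Both problems are therefore in $\mathrm P^{\#\mathrm P}=\mathrm P^{\mathrm{PP}}$ [2].

For hardness, recall that deciding whether more than half of all assignments satisfy a Boolean formula $\varphi$ is PP-complete, and that PP is closed under complement [12]. Let a single player make one choice, which leads to an absorbing goal or an absorbing losing state. The recommended action wins if a fair coin shows heads. The other action wins if a uniformly random assignment satisfies $\varphi$, which a network of linear size evaluates gate by gate. The advice is an equilibrium, in either sense, exactly when at most half of the assignments satisfy $\varphi$. This recovers the remaining complexity result of [15].

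**Theorem 10.** *For Bayesian network representations with explicit rational tables, both verification problems are PP-hard and in $\mathrm P^{\mathrm{PP}}$.*

## 8 Conclusion

Both verification problems concern the inequality $Bx\le x$. Subgame perfection asks whether the particular vector $v$ satisfies it, and formulas (2) and (3) produce $v$ from sums and products of matrices. Correlated equilibrium constrains the payoff only at the initial state, so a suitable vector $x$ has to be searched for. For explicit tables, this difference between checking a given solution and finding one accounts for the gap between the LOG²SPACE bound and P-completeness.

## A P-hardness of Correlated Equilibrium Verification

This appendix proves the lower bound in Theorem 9, following [13, 15]. Consider a monotone circuit with gates $0,\dots,k$. Gate 0 is the constant false, gate 1 is the constant true, and each later gate is the AND or the OR of two earlier ones. Deciding whether gate $k$ is true is P-complete under logarithmic-space reductions [9]. Since P is closed under complement, so is deciding whether it is false.

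Build a one-player game with actions $\alpha$ and $\beta$, whose states are the gates and $q_{\sf init}$.

- States 0 and 1 are absorbing, and the goal is $\{1\}$.
- At an OR gate, the action selects the input to which the play moves.
- At an AND gate, a fair coin selects the input.
- At $q_{\sf init}$, action $\beta$ leads to gate $k$. Action $\alpha$ leads to state 1 with probability $1-2^{-k}$, and to state 0 otherwise.

The advice always recommends $\alpha$, so it pays $1-2^{-k}$. The game and the advice can be written in logarithmic space, since the only long numerals are $0.1\ldots1$ and $0.0\ldots01$.

Suppose that gate $k$ is true. The player can play $\beta$ and then select a true input at every OR gate. The play descends through true gates and ends in state 1, so this deviation pays 1.

Suppose that gate $k$ is false. From any false gate other than 0, either action leads to an earlier false gate with probability at least $1/2$. After $\beta$, every strategy therefore ends in state 0 with probability at least $2^{-k}$. No strategy pays more than $1-2^{-k}$.

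The advice is thus a correlated equilibrium exactly when gate $k$ is false. ∎
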